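# Stable on Average, Collapsed in Part: A Lever Rule for Entropy Control on High-Probability Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy controllers for reinforcement learning with verifiable rewards typically regulate one number, the entropy averaged over prompts. EntroPIC does so by reweighting tokens whose probability exceeds a threshold $\tau$, with a coefficient set by proportional-integral (PI) feedback. We ask how the preserved entropy is shared among prompts and answers. We settle this for expected-gradient training of one-step tabular softmax policies, with a bounded coefficient, on a continuum of prompts that each have several correct answers. Every prompt keeps at most two answers. Whenever the mean entropy converges to a value $\mathcal H_\infty$, under any feedback law, a fraction exactly $1-\mathcal H_\infty/h(\tau)$ of the prompts collapses to a single answer, where $h$ is the binary entropy. The other prompts settle at probabilities $(\tau,1-\tau)$. Saturated PI control makes the mean entropy converge for all gains. At the published threshold and target, at least 49.6% of the prompts therefore collapse, and this bound is sharp. Choosing the threshold to match the target avoids the split.

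## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) tends to concentrate a language model on few solutions. A common remedy is to measure the mean entropy of the policy and steer it toward a target. EntroPIC (Yang et al., 2025) multiplies the weights of positive and negative samples by $1+\alpha$ and $1-\alpha$, chooses $\alpha$ by PI feedback, and applies these weights only to tokens of probability above $\tau=0.95$. It produces flat entropy curves over long runs.

A flat curve is usually read as evidence that exploration has been preserved. However, one coefficient acts on every prompt, and only the mean is fed back. A mean of 0.1 could come from entropy 0.1 on every prompt, or from entropy 0.2 on half of them and none on the rest. The mean also does not show how many correct answers remain available. **Which policy does a successful controller produce?**

We show that in the tabular model the second possibility occurs. Policy gradient favors the most likely correct answer, and a negative $\alpha$ pushes against it. The push weakens relative to the policy gradient as that answer becomes more likely, so the balance is unstable. Feedback can stabilize the mean, but individual prompts move away from the balance in both directions. Some collapse, and the others fall to the threshold, where the reweighting switches off.

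The target therefore determines how many prompts keep any entropy, while $\tau$ determines how much each of them keeps. We call the resulting formula a lever rule, after the rule for the proportions of coexisting phases. The proofs treat the nonlinear discrete-time dynamics, including the discontinuous threshold, from almost every initialization.

## 2 Related Work

**Entropy Control in RLVR.** Cui et al. (2025) express the first-order entropy change as a covariance, and Zhu et al. (2025) study the different effects of positive and negative samples. Yang et al. (2025) build EntroPIC on these observations and analyze a linear recursion for the entropy error at one state. Later methods include those of Petrenko et al. (2026), Li et al. (2026) and Luo et al. (2026). Proposition F.3 of Luo et al. keeps the batch mean near its target under assumptions on the direction of the drift. R. Li (2026) separates measured entropy changes into a within-state part and a part caused by visiting different states. To our knowledge, none of these works determines the limiting distribution of policies across prompts under a shared controller.

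**Softmax Dynamics.** Mei et al. (2020) prove the $1/t$ rate of softmax policy gradient, which also sets the time scale here. Ren and Sutherland (2024) describe how negative gradients move probability toward outputs that are already likely. That effect underlies our two-answer theorem. Davis and Recht (2025) show that common weightings of binary outcomes rescale the gradient of the success probability.

**Phase Separation under a Mean Constraint.** Bistable units coupled through their mean separate into phases in models of storage particles (Dreyer et al., 2011). Hilhorst et al. (2015) study the limit sets of a corresponding mass-conserving equation, and Park and Pego (2023) show that convergence can fail. We owe the physical picture to this literature. Those systems are gradient flows with an exact constraint, whereas our input is an arbitrary bounded sequence and our constraint holds only in the limit. One of our lemmas adapts the invariant-cone method of stable manifold theory, together with the null-set argument used for saddle avoidance (Lee et al., 2016).

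## 3 Preliminary

**Tabular RLVR.** Each prompt $s\sim\mathcal D$ has $n\ge3$ answers, rewards $r_a\in\{0,1\}$, and its own logits $\theta\in\mathbb R^n$ with $\sum_a\theta_a=0$. Write $\pi=\operatorname{softmax}(\theta)$ and $p=\sum_a\pi_ar_a$. We usually suppress $s$. The monitored quantity is the mean Shannon entropy in nats,
$$\mathcal H_t=\mathbb E_{s\sim\mathcal D}\,H(\pi^t(s)).$$
Let $h(q)=-q\log q-(1-q)\log(1-q)$.

**High-Probability Control.** The expected on-policy gradient step for the EntroPIC loss is
$$\theta^{t+1}=\theta^t+\eta\,w(p)\sum_a\pi_a\Big(r_a-p+\alpha_t|r_a-p|\,\mathbb I(\pi_a>\tau)\Big)\nabla_\theta\log\pi_a. \tag{1}$$
An answer with $\pi_a>\tau$ is called *gated*. The factor $w$ is any polynomial with $0<w\le1$ on $[0,1]$.

Taking $w=1$ gives the advantage $r_a-p$. GRPO is also covered. With groups of size $K\ge2$ and normalizer $\sigma_k>0$ for a group with $k$ successes, the expected advantage of answer $a$ is $w(p)(r_a-p)$, where
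$$w(p)=\frac{K-1}{K}\sum_{k=1}^{K-1}\binom{K-2}{k-1}\frac{p^{k-1}(1-p)^{K-1-k}}{\sigma_k}.$$
A constant factor can be absorbed in $\eta$.

The gate is essential. Since $|r_a-p|=(1-2p)r_a+p$, removing the indicator would only multiply the ordinary policy gradient by $1+\alpha_t(1-2p)$.

**Standing Assumptions.**

1. Every prompt has at least two correct answers and at least one wrong answer. These numbers may vary between prompts.
2. The initial logits $\theta^0(s)$ have a density on the hyperplane $\sum_a\theta_a=0$.
3. We have $1/2<\tau<1$ and $\alpha_t\in[-B,1]$, where $B\ge1$ and $0<\eta(1+B)^2\le(2\tau-1)/8$.

The sequence $(\alpha_t)$ is shared by all prompts and is otherwise arbitrary. Every feedback law with values in $[-B,1]$ produces such a sequence. We number the correct answers $1,2,\dots$ in decreasing order of initial probability. Ties have probability zero.

## 4 Entropy Allocation under High-Probability Control

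### 4.1 The Answers That Remain

We first determine what the controller can preserve within one prompt.

**Theorem 4.1.** *For almost every prompt and every $\epsilon>0$, there is an $R$ such that*
$$\pi_1^t+\pi_2^t\ge1-\epsilon\quad\text{and}\quad\pi_1^t\ge\tau-\epsilon\qquad\text{whenever }\eta t\ge R.$$
*The number $R$ does not depend on $B$, $\eta$ or $(\alpha_t)$. In particular, accuracy tends to one and $\limsup_t\mathcal H_t\le h(\tau)$.*

The proof is in Appendix A.1. However many answers are correct, only the two initially most likely ones can remain. No target above $h(\tau)$ can be sustained.

### 4.2 The Prompts That Collapse

A prompt *collapses* if $\pi_1^t\to1$, and *survives* otherwise. Let $x=\theta_1-\theta_2$. Late in training, while answer 1 is gated, its increment is a positive multiple of
$$\frac{\sinh x+\alpha_t}{1+\cosh x}+o(1).$$
For a constant coefficient, the balance point $\sinh x=-\alpha$ repels. Our main result shows that no variation of the coefficient can keep a positive fraction of prompts between the threshold and collapse while the mean settles.

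**Theorem 4.2 (Lever rule).** *Suppose that $\mathcal H_t\to\mathcal H_\infty$. Then*
$$\Pr_{s\sim\mathcal D}(s\text{ collapses})=1-\frac{\mathcal H_\infty}{h(\tau)}.$$
*On the surviving prompts, $(\pi_1^t,\pi_2^t)\to(\tau,1-\tau)$ in probability.*

The proof is in Appendices A.3 and A.4. The limiting distribution of entropy across prompts is supported on the two points $0$ and $h(\tau)$. Given $\mathcal H_\infty$ and $\tau$, it does not depend on the initial model, the numbers of answers, the group size or the feedback law. The coefficient itself need not converge.

Survival also requires a minimum control strength.

**Corollary 4.3.** *If $\liminf_t\alpha_t>-\dfrac{2\tau-1}{2\tau(1-\tau)}$, then almost every prompt collapses and $\mathcal H_t\to0$.*

This consequence of Theorem 4.1 is proved in Appendix A.2.

### 4.3 Closing the Loop with PI Control

For PI feedback, convergence of the mean need not be assumed. Let $e_t=\mathcal H_t-\mathcal H_{\rm tar}$, and let $\operatorname{clip}$ denote projection onto $[-B,1]$. The saturated PI law is
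$$\alpha_t=\operatorname{clip}(K_pe_t+J_t),\qquad J_{t+1}=\operatorname{clip}(J_t+K_ie_t),\qquad J_0=0. \tag{2}$$
It agrees with the EntroPIC law until a clip becomes active.

**Theorem 4.4.** *Use (2) with any $K_p\ge0$, $K_i>0$ and $\mathcal H_{\rm tar}>0$. Put $\mathcal H^\circ=\min\{\mathcal H_{\rm tar},h(\tau)\}$.*

1. *The mean entropy converges to a limit $\mathcal H_\infty\le\mathcal H^\circ$. Hence at least a fraction $1-\mathcal H^\circ/h(\tau)$ of the prompts collapses.*
2. *For every $\epsilon>0$ there is a $B_0$ such that, for each $B\ge B_0$ and all sufficiently small $\eta$, we have $\mathcal H_\infty\ge\mathcal H^\circ-\epsilon$.*

The proof is in Appendix A.5. With a wide enough range and a small enough step, PI control reaches any target up to $h(\tau)$ as accurately as desired. It does so by letting the corresponding fraction of prompts collapse.

### 4.4 Avoid Collapse by Setting the Threshold

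Since surviving prompts settle at the threshold, the threshold can be used to set their entropy directly.

**Corollary 4.5.** *Let $0<\mathcal H_{\rm tar}<\log2$. Choose $\tau$ with $h(\tau)=\mathcal H_{\rm tar}$, and use the constant coefficient $\alpha_t=-B$ with $B\ge6/(1-\tau)$. Then almost every prompt with $\pi_1^0\le1-3/B$ satisfies $p_t\to1$ and $H(\pi^t)\to\mathcal H_{\rm tar}$.*

The proof is in Appendix A.6. The excluded fraction of prompts tends to zero as $B\to\infty$. This choice needs no entropy measurement, although it still preserves only two answers per prompt.

## 5 Evaluation at the Published Settings

### 5.1 Settings

Yang et al. use $\tau=0.95$, $K_p=1$, $K_i=0.01$ and a default target of 0.1. Here $h(\tau)\approx0.1985$. The numbers below evaluate our formulas and do not come from training runs.

### 5.2 Results

**PI Control.** Theorem 4.4 gives the following values as $\eta\to0$ and then $B\to\infty$. The last column is a lower bound for every admissible $B$ and $\eta$.

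| Target | Limiting mean entropy | Entropy of a survivor | Collapsed prompts |
|---|---|---|---|
| 0.05 | 0.05 | 0.1985 | 74.8% |
| **0.10** | **0.10** | **0.1985** | **49.6%** |
| 0.15 | 0.15 | 0.1985 | 24.4% |
| 0.30 | 0.1985 | 0.1985 | 0% |

Corollary 4.5 instead gives individual prompts entropy 0.1 by using $\tau\approx0.9795$.

**P Control.** The critical coefficient in Corollary 4.3 is about $-9.47$. With $n=3$, $K_p=1$, $K_i=0$ and target 0.1, the unclipped coefficient stays in $[-0.1,1]$. Almost every prompt collapses, and the entropy error tends to $-0.1$. Thus the on-policy P-control guarantee in Corollary 4.4 of Yang et al. does not hold for (1). Their derivation sets the uncontrolled entropy drift to zero.

## 6 Conclusion

High-probability entropy control divides the prompts of the tabular model into two groups. One collapses to a single correct answer, and the other keeps two answers with probabilities $\tau$ and $1-\tau$. The limiting mean entropy fixes their proportions. This suggests examining the distribution of top-token probabilities, where the model predicts peaks at $\tau$ and at 1, alongside the mean entropy.

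**Limitations:** The results concern expected gradients, one-step answers, separate logits for each prompt, and a continuum of prompts with several correct answers. They do not cover sampling noise, off-policy updates or unbounded coefficients. Parameter sharing matters greatly in language models (R. Li, 2026), so the percentages and the large critical coefficient should not be assumed to transfer. Nothing here disputes the benchmark gains reported for EntroPIC.

## A Proof

Write $\Delta$ for a one-step increment, and set
$$L=1+B,\qquad f=1-p,\qquad x=\theta_1-\theta_2,\qquad x_\tau=\log\frac{\tau}{1-\tau}.$$
The index $b$ denotes a wrong answer. Assumption 3 gives $\eta L^2\le1/8$ and $\eta L\le1/16$.

### A.1 Proof of Theorem 4.1

In this subsection, constants and rates of convergence as $\eta t\to\infty$ do not depend on $B$, $\eta$ or $(\alpha_t)$. They are uniform on compact sets of initial logits with distinct entries.

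At most one answer $\ell$ is gated. Equation (1) reads
$$\Delta\theta_a=\eta w\pi_ac_a,\qquad c_a=r_a-p+\beta\big(\mathbb I(a=\ell)-\pi_\ell\big),\qquad\beta=\alpha_t|r_\ell-p|,$$
with the $\beta$ term absent if no answer is gated. The sum of the logits is conserved, and $|c_a|\le L$. For correct answers, $|c_a|\le Lf$. When $\ell$ is wrong, this last bound uses $\pi_\ell\le f$.

**Reciprocal coordinates.** Put
$$v_a=e^{-\theta_a},\qquad Z=\sum_ae^{\theta_a}\ge1,\qquad\lambda=\eta w/Z,\qquad\Lambda_t=\sum_{k<t}\lambda_k\le\eta t.$$
Then $\prod_av_a=1$, and a step maps $v_a$ to $v_ae^{-\lambda c_a/v_a}$. Since $0\le e^{-y}-1+y\le y^2$ for $|y|\le1$,
$$-\lambda c_a\le\Delta v_a\le-\lambda c_a+\lambda/8. \tag{3}$$

Two ungated answers with equal rewards have the same coefficient $c_a$. The derivative of $v\mapsto ve^{-\lambda c_a/v}$ is $(1+y)e^{-y}\in[1-y^2,1]$, where $y=\lambda c_a/v$. For $v\ge1/Z$ we have $|y|\le\eta|c_a|$. This proves the following fact.

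> **(G)** The gap between the $v$-values of two ungated answers with equal rewards keeps its sign and does not grow. For correct answers, one step multiplies it by at least $1-\eta f^2/8$.

A gated logit exceeds every other logit by more than $x_\tau\ge2(2\tau-1)$. A step changes this lead by at most $2\eta L$, so it stays above $x_\tau/2$ after that step. Hence the order of the correct answers never changes, and answer 1 is the only correct answer that can be gated.

**Wrong answers vanish.** Since $\beta\le1$, an ungated answer has $-c_a\le2$, so $\Delta v_a\le3\lambda$. A gated answer has the largest logit, so its $v$-value is at most 1 before the step and at most 2 after it. Therefore $\max_av_a\le C+3\Lambda_t$. Using $\prod_av_a=1$,
$$Z_t\le n(C+3\Lambda_t)^{n-1}. \tag{4}$$
It follows that $\Lambda_t\ge c\,\eta t/(C+3\Lambda_t)^{n-1}$, so $\Lambda_t\to\infty$.

For a wrong answer $b$, we have $c_2-c_b=1-\beta\,\mathbb I(b=\ell)\ge1/2$, because $\beta\le p<1/2$ when $b$ is gated. By (3), $\Delta(v_b-v_2)\ge\lambda/4$. Thus
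$$v_b\ge\Lambda_t/4-C\to\infty,\qquad f=Z^{-1}\sum_bv_b^{-1}\to0.$$
Since $\prod_av_a=1$ and $v_1$ is the smallest value among correct answers, also $v_1\to0$.

**All but two correct answers vanish.** Once $\Lambda_t$ exceeds a constant, $\eta f_t^2\le C\lambda_t/\Lambda_t^2$. These terms have a bounded sum because $\lambda_t\le1$. Before that time, $\eta t$ is bounded. Hence $\sum_t\eta f_t^2\le C$.

By (G), a gap between two correct answers therefore retains at least a fixed fraction $c_0>0$ of its size over any period in which neither is gated. For a correct answer $a\ge3$, this gives $v_a\ge c_0(v_a^0-v_2^0)>0$. So $\pi_a\le v_1/v_a\to0$, and $\pi_1+\pi_2\to1$.

**The leading answer reaches the threshold.** Fix $\epsilon<1/2$. Choose $R_1$ so that $f_t\le\epsilon$ for $t\ge t_0=\lceil R_1/\eta\rceil$. Let $t'<t$ be the last time before $t$ at which answer 1 was gated, if there is one.

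If $t'\ge t_0$, then $x_{t'+1}\ge x_\tau-2\eta Lf_{t'}\ge x_\tau-\epsilon$. No answer is gated in the remaining steps, so they have $\Delta x=\eta wf(\pi_1-\pi_2)\ge0$. Hence $x_t\ge x_\tau-\epsilon$.

If $t'<t_0$, then at time $t'+1$ we have $x\ge x_\tau/2$, and (4) bounds $v_1\ge1/Z$ below by a positive constant depending on $R_1$. So $v_2-v_1$ is bounded below at that time. If there is no $t'$, use the initial gap instead. In both cases, the gap at time $t$ retains a fraction $c_0$ of this bound. Since $v_1\to0$, we get $x_t=\log(v_2/v_1)\ge x_\tau$ for large $\eta t$.

Together with $\pi_1+\pi_2\to1$, this proves the two inequalities in the theorem. Entropy is bounded by $\log n$, and our estimates are uniform on compact sets of probability arbitrarily close to one. Thus, for every $\delta>0$, there is an $R$ independent of $B$, $\eta$ and $(\alpha_t)$ such that
$$\mathbb E\big(H(\pi^t)-h(\tau)\big)_+\le\delta\qquad\text{when }\eta t\ge R. \tag{5}$$
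This gives the bound on $\mathcal H_t$. ∎

### A.2 Late-Time Dynamics and Proof of Corollary 4.3

Now fix $B$ and $\eta$. Constants may depend on $n,\tau,w,B,\eta$, but not on the prompt. Terms $o(1)$ refer to $t\to\infty$ and may depend on the prompt.

Put $\gamma=\eta wf$ and $\hat\alpha=\alpha_t\mathbb I(\pi_1>\tau)$. Whenever no wrong answer is gated,
$$\begin{aligned}
\Delta\theta_1&=\gamma\pi_1\big(1+\hat\alpha(1-\pi_1)\big),\\
\Delta\theta_a&=\gamma\pi_a(1-\hat\alpha\pi_1)\qquad(a\ge2\text{ correct}),\\
\Delta\theta_b&=-\gamma(\pi_b/f)(p+\hat\alpha\pi_1f).
\end{aligned} \tag{6}$$
We have $\gamma_t\to0$. Also $\sum_t\gamma_t=\infty$, because $\theta_b\to-\infty$. Since $\pi_1+\pi_2\to1$,
$$\Delta x=\gamma\big[\pi_1-\pi_2+\hat\alpha\pi_1(1-\pi_1+\pi_2)\big]=\gamma\left[\frac{\sinh x+\hat\alpha}{1+\cosh x}+o(1)\right]. \tag{7}$$
Collapse is equivalent to $x_t\to\infty$.

Suppose that eventually $\alpha_t\ge-B'$, with $B'\ge0$. The function $(\sinh x-B')/(1+\cosh x)$ increases for $x>0$. If $\sinh x_t\ge B'+\epsilon$ at a sufficiently late time, then (7) gives $\Delta x\ge c_\epsilon\gamma$ from then on, and the prompt collapses. Every survivor therefore satisfies
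$$\sinh x_\tau\le\liminf_t\sinh x_t\le\limsup_t\sinh x_t\le B'. \tag{8}$$
Since $\sinh x_\tau=(2\tau-1)/(2\tau(1-\tau))$, Corollary 4.3 follows. ∎

**Coordinates for survivors.** Let $x_B=\operatorname{arsinh}B$. By (8), each survivor eventually has $x_t\in X=[x_\tau/2,x_B+1]$. Let $m$ be its number of wrong answers, and define
$$\kappa=\frac12+\frac1m,\qquad\psi=\frac1{\cosh(x/2)},\qquad W=\frac{2\sqrt{\pi_1\pi_2}}{\eta\,w(1)f},\qquad\omega=\frac1W.$$
Let $\xi$ collect the entries $\pi_a/\sqrt{\pi_1\pi_2}$ for correct $a\ge3$, and the deviations of the wrong logits from their average. Then $(x,W,\xi)$ is a smooth coordinate system on the logit hyperplane.

For a survivor, $\omega\to0$ and $\xi\to0$. For the wrong-answer entries, this holds because $v_b\to\infty$ while (G) eventually bounds the gaps $v_b-v_{b'}$.

Dividing all probabilities by $\sqrt{\pi_1\pi_2}$ gives correct weights $e^{x/2},e^{-x/2},\xi_a$ and total wrong weight $2\omega/(\eta w(1))$. Hence $\pi$ and $\pi_b/f$ extend smoothly in $(x,\omega,\xi)$ to a neighborhood of $\omega=0$, $\xi=0$. Moreover,
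$$\gamma=\omega\psi(\pi_1+\pi_2)\,w(p)/w(1).$$
So every increment in (6) is $\omega$ times a smooth function.

Finally, put
$$z=\sinh(x/2),\qquad\zeta=4(z+z^3/3),\qquad u=W\zeta,\qquad\Phi=\sinh x+\kappa\zeta\psi.$$
Then $d\zeta/dx=(1+\cosh x)/\psi$. At $\omega=0$, $\xi=0$, the increments of $(\theta_1+\theta_2)/2$ and of each wrong logit, divided by $\gamma$, equal $1/2$ and $-1/m$. Equation (6) therefore gives
$$\begin{aligned}
W\Delta\zeta&=\sinh x+\hat\alpha+\mathcal E_1,&\qquad\Delta W&=\kappa\psi+\mathcal E_2,\\
\Delta u&=\Phi+\hat\alpha+\mathcal E_3,&\Delta\xi&=-\omega(\psi M+\mathcal E_4)\xi.
\end{aligned} \tag{9}$$
Each $\mathcal E_i$ is a smooth function of $(x,\omega,\xi,\hat\alpha)$ that vanishes at $\omega=0$, $\xi=0$. The matrix $M$ is diagonal, with entries $1/2$ for correct answers and $1/m$ for wrong ones.

In particular, every survivor eventually satisfies
$$c_1t\le W_t\le c_2t,\qquad|\Delta W_t|\le C,\qquad|\Delta\zeta_t|\le C/t. \tag{10}$$

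### A.3 Survivors Return to the Threshold

**Lemma A.1.** *For almost every surviving prompt, $\pi_1^t\le\tau$ at infinitely many times.*

*Proof.* **Reduction to a late time.** On each region with a fixed gated answer, or with none, a step is the restriction of an analytic map $\theta\mapsto\theta+P(\pi(\theta))$, where $P$ is polynomial. Its Jacobian determinant tends to 1 as $\pi$ approaches a vertex of the simplex, so it is nonzero almost everywhere. Preimages of null sets under any finite number of steps are therefore null.

Fix a small $\epsilon>0$, chosen below. Let $\mathcal N_T$ be the Borel set of states at time $T$ whose trajectories satisfy, for all $t\ge T$,
$$\pi_1^t>\tau,\qquad x_t\in X,\qquad c_1t\le W_t\le c_2t,\qquad\omega_t+|\xi_t|\le\epsilon.$$
Every survivor that is gated at all large times lies in some $\mathcal N_T$ at time $T$. It suffices to prove that each $\mathcal N_T$ is null.

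**An expansion inequality.** Regard $\Phi$ and $\psi$ as functions of $\zeta$. Since $\kappa\le3/2$,
$$\kappa\zeta\left|\frac{d\psi}{dx}\right|\le\frac{3z^2+z^4}{1+z^2}<1+2z^2=\cosh x.$$
Consequently, on $X$,
$$\frac{d\psi}{d\zeta}\le-c,\qquad\frac{d\Phi}{d\zeta}\ge\kappa\psi+c \tag{11}$$
for some $c>0$.

**An invariant cone.** Take two trajectories from $\mathcal N_T$, marking the second with tildes. Set
$$U=u-\tilde u,\qquad V=\tilde W-W,\qquad d=|\xi-\tilde\xi|,\qquad Q=U/W,$$
and
$$D=\zeta-\tilde\zeta=(U+\tilde\zeta V)/W.$$
We claim that, for suitable $C_1$ and $\delta$, the conditions
$$U>0,\qquad0\le V\le C_1U,\qquad d\le\delta Q \tag{12}$$
are preserved by a step.

Under (12), we have $Q\le D\le(1+CC_1)Q$. Since $\tilde\zeta$ is bounded below, also $|\omega-\tilde\omega|\le C\omega D$. The derivatives $\partial_x\mathcal E_i$ are $O(\epsilon)$, so
$$|\mathcal E_i-\tilde{\mathcal E}_i|\le C(\epsilon+\delta)D,$$
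with $C$ independent of $C_1$.

Both trajectories are gated, so $\alpha_t$ cancels from the leading term of $\Delta U$. By (11) and the monotonicity of $\psi$,
$$\Phi(\zeta)-\Phi(\tilde\zeta)\ge(\kappa\psi(\zeta)+c)D.$$
For small $\delta$ and $\epsilon$, equation (9) now gives $\Delta W>0$ and
$$\Delta U\ge(\Delta W+c/2)D,\qquad0\le\Delta V\le C_0D,$$
with $C_0$ independent of $C_1$. Taking $C_1=2C_0/c$ preserves the first two conditions of (12). Since $D\ge Q$, we also obtain
$$Q_{t+1}\ge Q_t\left(1+\frac{c}{2W_{t+1}}\right). \tag{13}$$

In the last equation of (9), first vary $\xi$ and then vary $(x,\omega)$. For small $\epsilon$, this gives
$$d_{t+1}\le(1-c'\omega)d_t+C\epsilon\omega D$$
with $c'>0$. Choosing $\epsilon$ small relative to $\delta$ makes the right side at most $\delta Q_t\le\delta Q_{t+1}$. This proves the claim.

**Conclusion.** If (12) held at time $T$, then (13) and $W_t\le c_2t$ would force $Q_t\to\infty$. This is impossible because $Q\le D$ and $D$ is bounded on $X$.

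Thus, in the coordinates $(u,W,\xi)$, no difference of two points of $\mathcal N_T$ lies in the nonempty open cone
$$\{0<V<C_1U,\ \ d<\delta U/(c_2T)\}.$$
Such a set has no Lebesgue density point, so it is null. ∎

### A.4 Proof of Theorem 4.2

Let $S$ be the set of survivors, and let $\zeta_\tau$ be the value of $\zeta$ at $x_\tau$. Put $g_t=h(1/(1+e^{-x_t}))$. On $X$, this is a function of $\zeta_t$ with derivative in $[-C,-c]$. Theorem 4.1 and bounded convergence give
$$\mathcal H_t=\mathbb E[g_t\mathbb I_S]+o(1). \tag{14}$$
Hence $\mathcal H_\infty\le h(\tau)\Pr(S)$.

Suppose that the inequality is strict. Then there is a $\delta>0$ such that, for all large $t$,
$$\Pr\big(S\cap\{\zeta_t\ge\zeta_\tau+\delta\}\big)\ge\delta. \tag{15}$$
We will find one prompt that repeatedly leaves the threshold, and show that each departure lowers the mean entropy by a fixed amount.

**Choosing the time windows.** By (15), a set of survivors of positive probability has $\zeta_t\ge\zeta_\tau+\delta$ infinitely often. At a late ungated time, $\zeta_t\le\zeta_\tau+o(1)$. Lemma A.1 and Theorem 4.1 therefore provide a survivor $s_*$ with
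$$\liminf_t\zeta_t(s_*)=\zeta_\tau,\qquad\limsup_t\zeta_t(s_*)\ge\zeta_\tau+\delta.$$

Fix a small $\rho>0$ and write $t^+=\lfloor(1+\rho)t\rfloor$. Consider a late passage of $s_*$ from below $\zeta_\tau+\rho$ to above $\zeta_\tau+\delta/2$. Let $t-1$ be its last time below $\zeta_\tau+\rho$. By (10), the passage lasts beyond $t^+$ if $\rho$ is small relative to $\delta$. We obtain arbitrarily large $t$ such that
$$\zeta_t(s_*)=\zeta_\tau+\rho+o(1),\qquad\zeta_k(s_*)\ge\zeta_\tau+\rho\quad(t\le k\le t^+). \tag{16}$$
In particular, $s_*$ is gated throughout these windows. All limits below are taken along them.

**What a departure implies about the coefficient.** For $t\le k\le t^+$, define
$$\Sigma_k=\frac1t\sum_{j=t}^{k-1}(\alpha_j+\sinh x_\tau).$$
This quantity is the same for every prompt. Within the window, (10) gives $W_j=W_t(1+O(\rho))$ and $x_j=x_t+O(\rho)$. Summing (9), any survivor that is gated during $[t,k)$ satisfies
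$$\zeta_k-\zeta_t=\frac{t}{W_t}\left[\Sigma_k+\frac{k-t}{t}(\sinh x_t-\sinh x_\tau)\right]+O(\rho^2)+o(1), \tag{17}$$
uniformly in $k$. The factor $t/W_t$ lies between two positive constants.

Apply (17) to $s_*$. By (16), the left side is at least $-o(1)$, and $\sinh x_t-\sinh x_\tau=O(\rho)$. Hence, in all sufficiently late windows,
$$\Sigma_k\ge-C\rho^2\qquad(t\le k\le t^+). \tag{18}$$

**The effect on the other prompts.** For any survivor, let $k$ be its first ungated time in $[t,t^+)$, or $t^+$ if there is none. Since $x_t\ge x_\tau-o(1)$, equations (17) and (18) give
$$\zeta_k-\zeta_t\ge-C\rho^2-o(1).$$
If $k<t^+$, then $\zeta_{t^+}\ge\zeta_\tau-o(1)\ge\zeta_k-o(1)$. So the same lower bound holds for $\zeta_{t^+}-\zeta_t$.

If moreover $\zeta_t\ge\zeta_\tau+\delta$, then (10) keeps the prompt gated throughout the window. In that case, (17) improves the lower bound to $c\delta\rho-C\rho^2-o(1)$.

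Every survivor thus satisfies
$$g_{t^+}-g_t\le C\rho^2-c\delta\rho\,\mathbb I(\zeta_t\ge\zeta_\tau+\delta)+o(1).$$
The error can be taken bounded because $g$ is bounded. Integrating and using (14) and (15),
$$\mathcal H_{t^+}-\mathcal H_t\le C\rho^2-c\delta^2\rho+o(1).$$
For small fixed $\rho$, this contradicts the convergence of $\mathcal H_t$. Therefore $\mathcal H_\infty=h(\tau)\Pr(S)$.

Finally, $\mathbb E[(h(\tau)-g_t)\mathbb I_S]\to0$, and the negative part of the integrand tends to zero in mean by Theorem 4.1. So $g_t\to h(\tau)$ in probability on $S$. This gives $x_t\to x_\tau$, and hence $(\pi_1^t,\pi_2^t)\to(\tau,1-\tau)$, in probability on $S$. ∎

### A.5 Proof of Theorem 4.4

For $\delta>0$, put $N=\lceil L/(K_i\delta)\rceil$. Directly from (2):

> **(S)** If $e_j\le-\delta$ for all $t-N\le j\le t$, then $\alpha_t=-B$. If $e_j\ge\delta$ throughout that period, then $\alpha_t=1$.

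**Part 1.** The logit increments tend to zero for almost every prompt, so $\Delta\mathcal H_t\to0$. Suppose that $\mathcal H_t$ does not converge. Choose a nondegenerate closed interval strictly between its lower and upper limits that does not contain $\mathcal H_{\rm tar}$.

There are arbitrarily late windows $[t,t']$ during which the mean stays in this interval and crosses it, up to $o(1)$ at the endpoints. Such windows occur in both directions. By (S) and $\Delta\mathcal H_t\to0$, the coefficient is saturated throughout all sufficiently late windows.

If the interval lies above the target, then $\alpha=1$. By (7), $x$ does not decrease in late windows. Equation (14) gives $\mathcal H_{t'}\le\mathcal H_t+o(1)$, which excludes upward crossings.

If the interval lies below the target, then $\alpha=-B$. Fix a survivor and $\epsilon>0$. By (7) and (8), in sufficiently late windows:

- $x$ lies in $[x_\tau-\epsilon,x_B+\epsilon]$;
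- each step has size at most $\epsilon$;
- $x$ decreases whenever it lies in $[x_\tau+\epsilon,x_B-\epsilon]$.

If $x_t\ge x_B-\epsilon$ or $x_B-x_\tau\le3\epsilon$, the first property gives $x_{t'}\le x_t+5\epsilon$. Otherwise, $x$ stays at or below $\max\{x_t,x_\tau+2\epsilon\}\le x_t+3\epsilon$. Thus $x_{t'}\le x_t+o(1)$, and (14) gives $\mathcal H_{t'}\ge\mathcal H_t-o(1)$. This excludes downward crossings.

So $\mathcal H_t$ converges, and its limit is at most $h(\tau)$. If the limit exceeded $\mathcal H_{\rm tar}$, then eventually $\alpha_t=1$, and Corollary 4.3 would make the limit zero. Hence $\mathcal H_\infty\le\mathcal H^\circ$. Theorem 4.2 gives the collapsed fraction.

For Part 2 we need two estimates whose constants do not depend on $B$.

**Lemma A.2.**

*(a) For all $t$, $\;1-\pi_1^t\ge e^{-3\eta t}\min\{1-\pi_1^0,(1-\tau)/2\}$.*

*(b) If $B\ge6/(1-\tau)$ and $\alpha_t=-B$, then $\pi_1^t\le1-3/B$ implies $\pi_1^{t+1}\le1-3/B$.*

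*Proof.* If answer 1 is ungated, then after the step $1-\pi_1\ge(1-\tau)e^{-2\eta L}\ge(1-\tau)/2$. This handles such steps in both parts.

Suppose that answer 1 is gated. By (6) and $\alpha_t\le1$, we have $\Delta\theta_1\le2\gamma$, and every other logit increment is at least $-\gamma$. The odds of answer 1 therefore grow by a factor at most $e^{3\eta}$, and so does $1/(1-\pi_1)$. Induction proves (a).

Under the hypotheses of (b), $\Delta\theta_1\le-2\gamma\pi_1\le-\gamma$. Answer 1 then has the smallest logit increment, so its probability does not increase. ∎

**Part 2.** Fix $\delta>0$ and take $R$ from (5). Choose $B_0\ge6/(1-\tau)$ so that, for $B\ge B_0$:

- every policy with $\pi_1>1-3/B$ has entropy at most $\delta$;
- $\Pr(\pi_1^t>1-3/B)\le\delta$ whenever $\eta t\le R$.

Lemma A.2(a) makes the second requirement possible, uniformly in $\eta$ and $(\alpha_t)$.

Entropy is Lipschitz in the logits, so $|\Delta\mathcal H_t|\le C_n\eta L$. Given $B\ge B_0$, take $\eta$ small enough that $\eta N\le R$ and $C_n\eta LN\le\delta$.

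We show that $\mathcal H_\infty\ge\mathcal H^\circ-5\delta$. We may assume $\mathcal H_\infty<\mathcal H_{\rm tar}-2\delta$. Let $t_1\ge N$ be the least time such that $e_t\le-2\delta$ for all $t\ge t_1$. For each such $t$, the preceding $N$ errors are at most $-\delta$. By (S), $\alpha_t=-B$ for all $t\ge t_1$.

Put $P=\Pr(\pi_1^{t_1}\le1-3/B)$. These prompts survive by Lemma A.2(b). Theorem 4.2 therefore gives
$$\mathcal H_\infty\ge h(\tau)P.$$

If $\eta t_1\le R$, then $P\ge1-\delta$, so $\mathcal H_\infty\ge h(\tau)-\delta$.

If $\eta t_1>R$, then $t_1>N$. Minimality gives $e_{t_1-1}>-2\delta$, and hence $e_{t_1}>-3\delta$. By (5) and the choice of $B_0$,
$$\mathcal H_{\rm tar}-3\delta<\mathcal H_{t_1}\le h(\tau)P+2\delta.$$
Thus $\mathcal H_\infty\ge\mathcal H_{\rm tar}-5\delta$. Taking $\delta=\epsilon/5$ completes the proof. ∎

### A.6 Proof of Corollary 4.5

By Lemma A.2(b), $\pi_1^t\le1-3/B$ for all $t$. Theorem 4.1 then gives $\pi_2^t\ge3/B-o(1)$, so
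$$\sinh x_t\le\frac{1}{2\pi_2^t}\le\frac B6+o(1).$$
Fix $\epsilon>0$. At late times with $x_t\ge x_\tau+\epsilon$, answer 1 is gated, and (7) gives $\Delta x_t\le-c\gamma_t$. Since $\sum_t\gamma_t=\infty$ and the steps tend to zero, $\limsup_tx_t\le x_\tau+\epsilon$.

As $\epsilon$ is arbitrary, Theorem 4.1 yields $(\pi_1^t,\pi_2^t)\to(\tau,1-\tau)$. Hence $p_t\to1$ and $H(\pi^t)\to h(\tau)=\mathcal H_{\rm tar}$. ∎
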